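\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\uph}{\mathsf{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{A Proof by Symmetry of the Inconclusiveness\\ of the Isolation Random Forest Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Morales, Ram\'irez and Ramos \cite{MRR} that the Isolation Random Forest Method (IRF Method) is inconclusive as a detector of distance-based anomalies. In every dimension $d\geq 2$, and for every size of at least three points, we exhibit a data set made of a tight cluster and one remote outlier, together with a symmetry of the algorithm that exchanges the outlier with a point of the cluster. The heights of these two points therefore have the same distribution. No expectation is computed and all dimensions are handled at once. It follows that, on this set, no number of sampled trees raises the probability of a correct answer above one half. A separate short argument recovers the original pair of planar examples and extends it to every dimension $d\geq 2$.
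\end{abstract}

\section{Introduction}

Anomaly detection seeks the few records of a data set that stand apart from the others, such as fraudulent payments or faulty sensor readings. Distance-based methods \cite{KnorrNg} look for points with few neighbors. The Isolation Random Forest Method (IRF) of Liu, Ting and Zhou \cite{Liu08,Liu12} cuts the data at random and reports the points that are isolated after few cuts on average. It is natural to ask whether this average, the expected height of a point, tells how far the point lies from the rest of the data.

Morales, Ram\'irez and Ramos \cite[Lemma 5 and Theorem 6]{MRR} answered in the negative for multidimensional data. They build two planar sets containing the origin, list the potential ancestors of the origin in each, assign a probability to each ancestor and compare the two sums. Then they lift the construction to $\R^d$. We know of no other proof of their theorem in the literature. In later work, Pelletier \cite{Pelletier} derived an analytical expression for the limiting score and studied its behavior on large samples, and Zheng et al.\ \cite{Zheng} used a closed formula in one dimension to compare IRF with nearest-neighbor detectors. That formula has no straightforward extension to several dimensions, see \cite{RIFT}.

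Our proof needs no formula for the expected height. The algorithm does not notice when the axes are permuted or rescaled one by one, whereas the Euclidean distance does. So it suffices to write down a set that one such transformation maps onto itself, sending an outlier to a cluster point. Both points then lie in the \emph{same} data set, which gives a stronger conclusion.

The indifference of IRF to the scales of the axes is well known. Guha et al.\ \cite{Guha16} discuss it, together with the failure of the method in the presence of irrelevant dimensions, when motivating their random cut forest; see also \cite{Guha26} for an example with many coordinates of small range. Placing the points monotonically and studying a corner point are ideas taken from \cite{MRR}. Our contributions are the self-symmetric configuration and the coupling of \textsc{Section} \ref{Sec Grid}.

The rest of this section fixes the notation and the exact claim to be proved. The proof consists of \textsc{Lemma} \ref{Thm Invariance} and \textsc{Theorem} \ref{Thm Main} in \textsc{Section} \ref{Sec General}, and it uses no result from the references. The remaining material is complementary: \textsc{Section} \ref{Sec Grid} revisits the original examples and \textsc{Section} \ref{Sec 1D} shows that two dimensions are necessary.

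\subsection{Preliminaries}

We write $[N]=\{1,\ldots,N\}$, $\#E$ for the cardinal of a set $E$, and $\pi_j(\z)=z_j$ for the $j$-th coordinate of $\z\in\R^d$. Distances and diameters are Euclidean. For a point $\x$ of a finite set $S$ we put
\[
\rho(\x,S)=\dist\big(\x,S-\{\x\}\big).
\]

\begin{definition}[The iTree Algorithm \cite{Liu08,Liu12}, in the form studied in \cite{MRR}]\label{Def iTree}
Let $S\subseteq\R^d$ be finite and nonempty. An \textbf{iTree} on $S$ has root $S$, and no other vertex if $\#S=1$. If $\#S\geq 2$, it is grown as follows.
\begin{enumerate}[(i)]
\item Draw a direction $j$ uniformly among those with $\#\pi_j(S)\geq 2$, then a value $p$ uniformly in $(\min\pi_j(S),\max\pi_j(S))$. The pair $(j,p)$ is the \textbf{first cut}.
\item Attach to the root independent iTrees on the two \textbf{parts} $\{\x\in S:\pi_j(\x)<p\}$ and $\{\x\in S:\pi_j(\x)\geq p\}$.
\end{enumerate}
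The \textbf{height} $\uph(\x,S)$ is the depth of the leaf $\{\x\}$, that is, the number of cuts made to isolate $\x$.
\end{definition}

Both parts of a cut are nonempty. Hence the recursion ends and $\uph(\x,S)$ is a random variable bounded by $\#S-1$.

\begin{definition}[The IRF Method]
Grow $K$ independent iTrees on $S$ and let $\overline{\uph}_K(\x)$ be the mean of the $K$ heights of $\x$. Report as anomalies the points for which $\overline{\uph}_K(\x)$ falls below a threshold.
\end{definition}

By the Law of Large Numbers, $\overline{\uph}_K(\x)\to\Exp\,\uph(\x,S)$ almost surely. Theorem 6 of \cite{MRR} says, in words, that this limit has no conclusive metric meaning, so that the method admits no general certificate of quality. The proof given there specifies what is meant: equal expected heights are compatible with an arbitrarily small and with an arbitrarily large distance to the rest of the data. We record this with the normalizations used in that paper.

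\begin{hypothesis}\label{Hyp}
No coordinate is repeated in the data set: $\#\pi_j(S)=\#S$ for all $j\in[d]$.
\end{hypothesis}

\begin{definition}\label{Def Inconclusive}
The expected height is \textbf{inconclusive} for $N+1$ points in $\R^d$ if, for all $0<\varepsilon<R$, there are sets $S_1,S_2\subseteq[0,\infty)^d$ of $N+1$ points each, containing $\zero$ and satisfying \textsc{Hypothesis} \ref{Hyp}, such that
\[
\Exp\,\uph(\zero,S_1)=\Exp\,\uph(\zero,S_2),\qquad
\rho(\zero,S_1)\leq\varepsilon,\qquad
\rho(\zero,S_2)\geq R .
\]
\end{definition}

As in the construction of \cite{MRR}, the range to be covered is $d\geq 2$ and $N\geq 2$.

\section{The General Setting}\label{Sec General}

We begin with the standard invariance of the algorithm.

\begin{lemma}\label{Thm Invariance}
Let $\sigma$ be a permutation of $[d]$ and let
\[
\Phi(\z)=\big(\alpha_1z_{\sigma(1)}+\beta_1,\ \ldots,\ \alpha_dz_{\sigma(d)}+\beta_d\big),
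\qquad \alpha_j\neq 0 \text{ for all } j\in[d].
\]
For every finite nonempty $S\subseteq\R^d$, the random vectors $\big(\uph(\x,S)\big)_{\x\in S}$ and $\big(\uph(\Phi(\x),\Phi(S))\big)_{\x\in S}$ have the same distribution.
\end{lemma}

\begin{proof}
We use induction on $\#S$, the case $\#S=1$ being trivial. Match the cut $(\sigma(j),p)$ of $S$ with the cut $(j,\alpha_jp+\beta_j)$ of $\Phi(S)$. If the former is drawn as in \textsc{Definition} \ref{Def iTree} then so is the latter, because bijections of finite sets and affine bijections of intervals preserve uniform distributions. Except for finitely many values of $p$, the map $\Phi$ carries the two parts of $S$ onto the two parts of $\Phi(S)$. Their order is reversed when $\alpha_j<0$, which does not affect heights. Now apply the induction hypothesis to the two independent subtrees.
\end{proof}

\subsection{The Inconclusiveness of the Expected Height}

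\begin{theorem}[Inconclusiveness of the IRF Method]\label{Thm Main}
Let $d\geq 2$, $N\geq 2$ and $0<\varepsilon<R$. There is a set $S=\{\x_0,\ldots,\x_N\}\subseteq\R^d$ satisfying \textsc{Hypothesis} \ref{Hyp} such that
\begin{enumerate}[(i)]
\item $\rho(\x_0,S)\geq R$ and $\diam\{\x_1,\ldots,\x_N\}\leq\varepsilon$;
\item the pairs $\big(\uph(\x_0,S),\uph(\x_N,S)\big)$ and $\big(\uph(\x_N,S),\uph(\x_0,S)\big)$ have the same distribution.
\end{enumerate}
In particular, the outlier $\x_0$ and the cluster point $\x_N$ have equal expected heights, and the expected height is inconclusive for $N+1$ points in $\R^d$.
\end{theorem}

\begin{proof}
Take $a_0=0$ and any numbers $R=a_1<\cdots<a_N=R+\varepsilon/2$. For $\delta>0$ define
\[
\x_i=\big(a_i,\ \delta a_{N-i},\ \delta i,\ \ldots,\ \delta i\big),\qquad i=0,\ldots,N,
\]
where the entry $\delta i$ occurs $d-2$ times. Every coordinate is strictly monotone in $i$, so \textsc{Hypothesis} \ref{Hyp} holds. The first coordinate gives $\rho(\x_0,S)\geq R$, and $\diam\{\x_1,\ldots,\x_N\}\to\varepsilon/2$ as $\delta\to0$. Fixing a small $\delta$ yields (i). The map
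\[
\Phi(\z)=\big(z_2/\delta,\ \delta z_1,\ \delta N-z_3,\ \ldots,\ \delta N-z_d\big)
\]
satisfies $\Phi(\x_i)=\x_{N-i}$ for all $i$. Thus it maps $S$ onto itself and exchanges $\x_0$ with $\x_N$, so \textsc{Lemma} \ref{Thm Invariance} yields (ii).

Finally, $\x_N$ and $\x_0$ are extreme in every coordinate. A translation and reflections of the axes therefore move $S$ onto a set $S_1\subseteq[0,\infty)^d$ with $\x_N$ at the origin, and likewise onto a set $S_2\subseteq[0,\infty)^d$ with $\x_0$ at the origin. These motions preserve distances, \textsc{Hypothesis} \ref{Hyp} and, by \textsc{Lemma} \ref{Thm Invariance}, expected heights. Since $N\geq2$, (i) gives $\rho(\x_N,S)\leq\varepsilon$. Hence $S_1,S_2$ satisfy \textsc{Definition} \ref{Def Inconclusive}.
\end{proof}

\begin{example}
For $d=N=2$, the choice $(a_0,a_1,a_2)=(0,1000,1001)$ and $\delta=1/1000$ gives
\[
\x_0=(0,\,1.001),\qquad \x_1=(1000,\,1),\qquad \x_2=(1001,\,0).
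\]
Here $\rho(\x_0,S)>1000$ and $\rho(\x_2,S)=\sqrt2$. Yet each of these two points is isolated by the first cut with probability $\frac12\big(\frac{1000}{1001}+\frac{1}{1001}\big)=\frac12$, so both have expected height $3/2$.
\end{example}

The absence of a quality certificate can now be stated quantitatively. Following \cite{KnorrNg}, and as in the experiments of \cite{MRR}, call $\x\in S$ an \textbf{$(r,\theta)$-outlier} if the closed ball of radius $r$ about $\x$ contains at most $\theta\,\#S$ points of $S$.

\begin{corollary}[No Certificate of Quality]\label{Thm No Certificate}
Let $S$ be the set of \textsc{Theorem} \ref{Thm Main}.
\begin{enumerate}[(i)]
\item Let $f:\R\to(0,\infty)$ be any function, possibly depending on $S$. As an estimate of $\rho(\x,S)$, the value $f\big(\Exp\,\uph(\x,S)\big)$ is wrong by at least $(R-\varepsilon)/2$ at some point of $S$, and by a factor of at least $\sqrt{R/\varepsilon}$ at some point of $S$.
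\item If $\varepsilon\leq r<R$ and $\frac1{N+1}\leq\theta<\frac N{N+1}$, then $\x_0$ is the only $(r,\theta)$-outlier of $S$. For every $K$ and every threshold, even one chosen after growing the trees, the IRF method reports exactly $\{\x_0\}$ with probability at most $1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The estimate takes the same value at $\x_0$ and at $\x_N$, while the true values are at least $R$ and at most $\varepsilon$ respectively.

(ii) The ball of radius $r$ about $\x_0$ contains one point of $S$, and the ball about any other data point contains $N$. Reporting exactly $\{\x_0\}$ requires $\overline{\uph}_K(\x_0)<\overline{\uph}_K(\x_N)$. By \textsc{Theorem} \ref{Thm Main} (ii) and the independence of the trees, the opposite strict inequality is equally likely. The two events are disjoint.
\end{proof}

\subsection{Configurations on a Prescribed Grid}\label{Sec Grid}

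The planar examples in \cite{MRR} have a feature that \textsc{Definition} \ref{Def Inconclusive} does not ask for. They share one grid $\prod_j\pi_j(S)$, which can be chosen freely, for instance with the same range on all axes. Our set, in contrast, relies on unequal ranges. The next statement shows that this feature can also be obtained without computing expectations. The configuration is the ``strategic transposition'' of \cite{MRR}, written in $\R^d$.

\begin{proposition}\label{Thm Grid}
Let $d,N\geq2$ and let $S_1=\{\x_0,\ldots,\x_N\}\subseteq\R^d$, where $\x_0=\zero$ and every coordinate of $\x_i$ is strictly increasing in $i$. Let $S_2=\{\y_0,\ldots,\y_N\}$ be obtained by exchanging the first coordinates of $\x_1$ and $\x_2$. Then $\uph(\zero,S_1)$ and $\uph(\zero,S_2)$ have the same distribution.
\end{proposition}

\begin{proof}
We prove the claim for $A_k=\{\x_0,\ldots,\x_k\}$ and $B_k=\{\y_0,\ldots,\y_k\}$ by strong induction on $k\geq2$. These sets have the same projection on each axis, so we may use the same first cut for both. It leaves the origin with the same number $m<k$ of companions in both sets. If $m\leq1$, exactly $m$ further cuts isolate the origin in either set. If $m\geq2$, the parts containing the origin are $A_m$ and $B_m$, and the induction hypothesis applies.
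\end{proof}

Take $\x_i=r_i(1,\ldots,1)$ with $0=r_0<r_1<\cdots<r_N$. Then $\rho(\zero,S_1)=\sqrt d\,r_1$, while $\rho(\zero,S_2)\geq r_2$ because every nonzero point of $S_2$ has a coordinate of size at least $r_2$. Choosing $r_1=\varepsilon/\sqrt d$ and $r_2=R$ verifies \textsc{Definition} \ref{Def Inconclusive} a second time, independently of \textsc{Lemma} \ref{Thm Invariance} and with identical values on all axes.

\begin{remark}\label{Rem Repair}
\textsc{Proposition} \ref{Thm Grid} also repairs two steps of the argument in the arXiv version of \cite{MRR}.
\begin{enumerate}[(i)]
\item The expected height of the origin in a monotone planar set with points $(p_i,q_i)$ is given there as
\[
1+\frac12\sum_{i=1}^{N-1}\Big(\frac{p_{i+1}-p_i}{p_{i+1}}+\frac{q_{i+1}-q_i}{q_{i+1}}\Big).
\]
This is not valid on every grid. For $\{\zero,(1,1),(2,4),(4,16)\}$ it equals $9/4$. However, the first cut leaves the origin with one companion with probability $7/32$, and with two companions with probability $5/8$. In the latter case $13/8$ further cuts are needed on average. The expected height is thus $1+\frac7{32}+\frac58\cdot\frac{13}8=\frac{143}{64}$.

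\item The passage to $d\geq3$ compares the lists of potential ancestors, but not their probabilities. For $d=3$ and $N=2$ (reading the sums over basis vectors as running up to $d$) the sets used are
\[
\big\{\zero,\ (r_1,r_1,r_1),\ (r_2,r_2,r_2)\big\},\qquad
\big\{\zero,\ (\tfrac{r_1}2,\tfrac{r_1}4,r_1),\ (\tfrac{r_1}4,\tfrac{r_1}2,r_2)\big\}.
\]
The expected heights of the origin are $2-\frac{r_1}{r_2}$ and $2-\frac13\big(1+\frac{r_1}{r_2}\big)$, which agree only if $r_2=2r_1$.
\end{enumerate}
\end{remark}

\section{The 1D Setting}\label{Sec 1D}

For any given set, in any dimension $d\geq1$, \textsc{Lemma} \ref{Thm Invariance} shows that a dilation rescales all distances at will and changes no expected height. That is merely a change of units. \textsc{Theorem} \ref{Thm Main} compares two points of one set, where the ratio of the distances does not depend on the unit, and this phenomenon requires a second axis. In agreement with the positive one-dimensional results of \cite{MRR,Zheng}, the theorem fails on the line.

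\begin{proposition}\label{Thm 1D}
Let $N\geq2$ and let $S=\{x_0,\ldots,x_N\}\subseteq\R$ satisfy $\rho(x_0,S)\geq R$ and $\diam\{x_1,\ldots,x_N\}\leq\varepsilon$, where $R>(N-1)\varepsilon$. Then $\Exp\,\uph(x_0,S)<\Exp\,\uph(x_i,S)$ for every $i\in[N]$.
\end{proposition}

\begin{proof}
Since $\varepsilon<R$, the cluster lies on one side of $x_0$. The first cut splits the cluster with a probability $q\leq\varepsilon/(R+\varepsilon)<1/N$. When it does not, $x_0$ has height $1$ and $x_i$ has height at least $2$. All heights lie between $1$ and $N$, hence
\[
\Exp\,\uph(x_0,S)\leq1+(N-1)q<2-q\leq\Exp\,\uph(x_i,S).\qedhere
\]
\end{proof}

\section{Conclusions and Final Discussion}

\begin{enumerate}[(i)]
\item The inconclusiveness theorem of \cite{MRR} follows, for all $d\geq2$ and $N\geq2$, from \textbf{one set and one symmetry} (\textsc{Theorem} \ref{Thm Main}). Potential ancestors, their probabilities and the reduction to the plane are not needed.

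\item The outlier and the cluster point belong to the \textbf{same data set} and their heights have the \textbf{same distribution}. Consequently, they cannot be told apart by a threshold adapted to the data, nor by the variance or any other parameter of the distribution of the height.

\item The original pair of examples is valid on every grid and in every dimension $d\geq2$ (\textsc{Proposition} \ref{Thm Grid}). On the line, a sufficiently remote outlier has strictly the smallest expected height (\textsc{Proposition} \ref{Thm 1D}).

\item The negative results are \textbf{worst-case} statements about Euclidean outliers. They leave room for guarantees under additional hypotheses on the data, and they say nothing about the performance of IRF on typical samples.
\end{enumerate}

\end{document}
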